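# A Near-Ideal Saddle-Point Reformulation of Logically Constrained Problems With Permutation-Invariant Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Cory-Wright and Pauphilet showed that big-$M$ or ridge regularization turns a convex problem with logical constraints into a saddle-point problem that is affine in the binary variables. We extend their theorem to every regularizer that is the sum of a separable term and a nonnegative, permutation-invariant convex term. The new reformulation is exact at binary points, and its Boolean relaxation is never weaker than theirs. Under matroid constraints, it is at least as strong as the convex hull relaxation, up to a relative perturbation $\varepsilon$ in the argument of the nonseparable term. On the same class, the earlier relaxation can be off by a factor $\sqrt n$. For fixed $\varepsilon$, the size of our reformulation is $n^{O(1/\sqrt\varepsilon)}$ times a logarithmic range factor, and we prove a matching oracle lower bound of $n^{\Omega(1/\sqrt\varepsilon)}$. We also determine the exact worst-case integrality gap of the original reformulation under bounded dual variables.

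## 1. Introduction

Fixed charges, on/off decisions and sparsity requirements all lead to models in which a continuous variable $x_i$ may be nonzero only if a binary variable $z_i$ equals one. Bertsimas, Cory-Wright and Pauphilet [1] showed that a regularizer can enforce this link, and used duality to obtain a convex problem in $z$ alone. Their argument treats one coordinate at a time. A norm constraint, a concentration limit or a sorted penalty therefore never interacts directly with $z$, and the relaxation can be very weak.

In this work, we show that permutation invariance can take the place of separability, and we determine what this costs.

### 1.1. Problem Formulation and Main Contributions

Let $\emptyset\ne\mathcal Z\subseteq\{0,1\}^n$, let $g$ be closed, proper and convex, and consider

$$
\min_{z\in\mathcal Z,\ x\in\mathbb R^n}\ c^\top z+g(x)+\Omega(x)\quad\text{s.t.}\quad x_i=0\text{ if }z_i=0\quad\forall i\in[n].\tag{1}
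$$

The main theorem of [1, §2.3] takes $\Omega(x)=\sum_i\psi(x_i)$, where $\psi$ is the indicator of $[-M,M]$ or $\psi(x)=x^2/(2\gamma)$. Under a strong duality assumption, it rewrites (1) as

$$
\min_{z\in\mathcal Z}\ \max_{\alpha\in\mathbb R^n}\ c^\top z-g^*(-\alpha)-\sum_i z_i\psi^*(\alpha_i).\tag{2}
$$

Any nonseparable term must be absorbed into $g$.

> **Example 1.** Let $n=k^2$ with $k\ge3$, and let $\mathcal Z=\{0,1\}^n$. Minimize $\frac2k e^\top z-e^\top x$, subject to the logical constraints and to the requirement that the $k$ largest $|x_i|$ sum to at most $1$. With $j\ge1$ active variables, $e^\top x\le\max(1,j/k)$, so the optimal value is $-(1-2/k)$. Even with the tightest constant $M=1$, the Boolean relaxation of (2) admits $x=z=e/k$, of value $-(k-2)$. It is off by a factor of at least $\sqrt n$.

We make three contributions.

1. Theorem 2 strengthens (2) whenever the objective contains a permutation-invariant convex term. For each fixed accuracy, it gives an exact reformulation of polynomial size whose relaxation is near-ideal under matroid constraints.
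2. Theorem 9 shows that the exponent $1/\sqrt\varepsilon$ is optimal up to a constant factor in the oracle model. It also shows that sign invariance cannot replace permutation invariance.
3. Theorem 10 replaces the gap bound of [1, §3.2] by the exact worst-case bound.

### 1.2. Background and Literature Review

Our results draw on two lines of research.

*Convexification with indicator variables.* The relaxation of (2) is the perspective relaxation [2]. It extends to general separable regularizers [3], for which it is ideal over $\operatorname{conv}\mathcal Z$ [4]. Beyond separability, convex hull results mostly concern rank-one functions [4, 5] and quadratics [6, 7].

Two papers are closest to ours. Kim, Tawarmalani and Richard [8] convexify permutation-invariant sets, including the sparse vectors in a symmetric norm ball. Their description does not keep one indicator per coordinate, so it does not cover activation costs, general matroids or coordinate-specific terms. Gómez and Xie [9] keep the indicators for the Euclidean ball. They show that linear optimization over this set is NP-hard, so some loss is unavoidable. They also show that the perspective relaxation is within a factor $5/4$ when $c^\top z\le0$ on $\mathcal Z$. We know of no earlier polynomial-size formulation with arbitrarily small loss for general permutation-invariant functions with indicators.

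*Approximation of symmetric norms.* Nets of sorted vectors are used by Andoni et al. [10] and Chakrabarty and Swamy [11]. Related enumeration underlies recent algorithms for norm-budgeted packing [12]. The nets in [10, 11] record about $\varepsilon^{-1}\log n$ statistics, which gives exponents of order $1/\varepsilon$ or more. We instead apply Bronshtein's entropy bound [13] on each dyadic range of positions.

Several other ideas are borrowed. Measuring error in the argument of a convex function follows Goel and Meyerson [14]. Rounding cumulative counts follows Shmoys and Tardos [15], and our dual set is a disjunctive cut-generating system in the sense of Balas [16]. The lower bounds use the standard method of hiding a point from an oracle. In particular, Theorem 9(b) adapts the hidden-set argument of [17].

### 1.3. Structure

Section 2 states the reformulation and derives it from a covering property, which Section 3 proves. Section 4 contains the lower bounds and the integrality gap, with proofs in the appendix.

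**Notation.** We assume $n\ge2$. The vector of ones is $e$, and $^*$ denotes conjugation. We write $x_{[j]}$ for the $j$th largest entry of $x$, and set
$$T_t(x)=\sum_{j\le t}x_{[j]},\qquad \|x\|_{(t)}=T_t(|x|).$$
The convex hull of the permutations of $x$ is $\Pi(x)$. A norm is *symmetric* if it is invariant under permutations and sign changes. By Ky Fan's dominance theorem [18], if $\|x\|_{(t)}\le\|y\|_{(t)}$ for all $t$, then $\|x\|\le\|y\|$ in every symmetric norm. We use $0\cdot\infty=0$. All constants hidden in $O(\cdot)$ are absolute.

## 2. Framework and Examples

Let $\mathcal L$ be the set of pairs $(x,z)$ that satisfy the constraints of (1). Problem (1) minimizes $c^\top z+f(z)$ over $\mathcal Z$, where
$$f(z)=\inf\{g(x)+\Omega(x):(x,z)\in\mathcal L\}.$$

### 2.1. Examples

The following models combine separable terms with a permutation-invariant one.

- *Sparse learning:* a ridge penalty together with a sorted $\ell_1$ penalty or an $\ell_p$ ball.
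- *Portfolio selection:* asset-specific risks and bounds, together with $e^\top x=1$, $x\ge0$ and a concentration limit $T_k(x)\le b$.
- *Single-period unit commitment:* generator-specific costs and capacities, together with a constraint $e^\top x-T_k(x)\ge D$ that covers demand after any $k$ failures.

### 2.2. A Weaker Regularization Assumption

**Assumption 1.** We have $\Omega=\Psi+\Phi$, where:

- $\Psi(x)=\sum_i\psi_i(x_i)$, and each $\psi_i:\mathbb R\to[0,\infty]$ is closed and convex, with $\psi_i(0)=0$ and $\psi_i^*$ finite everywhere;
- $\Phi:\mathbb R^n\to[0,\infty]$ is closed, convex and permutation-invariant, and $g+\Phi$ is proper.

Big-$M$ and ridge regularization are the case $\Phi=0$. We do not require $\Phi$ to be monotone, homogeneous or sign-invariant.

We next define the benchmark. For a function $W\ge\Psi$, call $(\alpha,w,\tau)$ *valid for $W$* if
$$\alpha^\top x\le W(x)+w^\top z+\tau\qquad\forall(x,z)\in\mathcal L.$$
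The closed convex envelope of $W$ over $\mathcal L$ and the resulting *ideal bound* are
$$
\check W(x,z)=\sup_{\text{valid}}\ \big(\alpha^\top x-w^\top z-\tau\big),\qquad F_W(z)=\inf_x\ g(x)+\check W(x,z).
$$
No closed convex relaxation of $W$ and the logical constraints that is chosen independently of $g$ can improve on $F_W$.

Fix $\varepsilon\in(0,1]$ and $0<m\le M$. Define $\Omega_\varepsilon=\Psi+\Phi_\varepsilon$, where
$$
\Phi_\varepsilon(x)=\min\big\{\Phi(y):\ \|x-y\|_{(t)}\le\varepsilon\|x\|_{(t)}+m\ \ \forall t\in[n]\big\}\quad\text{if }\|x\|_\infty\le M,
$$
and $\Phi_\varepsilon(x)=0$ otherwise. Thus the argument of $\Phi$ may move by at most $\varepsilon\|x\|+m$, simultaneously in all symmetric norms that give the coordinate vectors norm one. The second case is irrelevant if the $\psi_i$ impose $|x_i|\le M$. The parameters $m$ and $M$ will affect the size only through $\log(M/m)$.

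### 2.3. A Stronger Dual

We use Fenchel duality [19, Theorem 31.1] in the following form. If $G$ is closed, proper and convex, and $\Gamma$ is finite and convex, then
$$
\inf_x\ G(x)+\Gamma^*(x)=\sup_\alpha\ -G^*(-\alpha)-\Gamma(\alpha).\tag{3}
$$
For $\theta\in[0,1]$, define the concave function
$$h(\alpha,\theta)=\inf_x\ g(x)+(1-\theta)\Phi(x)+\alpha^\top x.$$
Absorbing $\Phi$ into $g$ and applying (2) gives
$$f_{\rm sep}(z)=\sup_\alpha\ h(\alpha,0)-\sum_iz_i\psi_i^*(\alpha_i).$$

**Lemma 1.** *We have $f_{\rm sep}=f$ on $\mathcal Z$. Moreover, for $W\ge\Psi$ and $z\in\operatorname{conv}\mathcal Z$,*
$$F_W(z)=\sup\{h(\alpha,1)-w^\top z-\tau:\ (\alpha,w,\tau)\text{ valid for }W\}.$$

*Proof.* For the first claim, apply (3) to $G=g+\Phi$ and $\Gamma(\alpha)=\sum_iz_i\psi_i^*(\alpha_i)$.

For the second, let $\Gamma(\alpha)$ be the infimum of $w^\top z+\tau$ over valid triples with first component $\alpha$. Then $\Gamma$ is convex and $\Gamma^*=\check W(\cdot,z)$. The choice $w_i=\psi_i^*(\alpha_i)$, $\tau=0$ is valid, so $\Gamma<\infty$. Hence either $\Gamma\equiv-\infty$ and both sides equal $+\infty$, or $\Gamma$ is finite and (3) applies with $G=g$. ∎

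A *profile* $\pi$ consists of finitely many disjoint *cells* $I_v\subseteq\mathbb R$, a linear system $A_\pi N\le b_\pi$ with one variable $N_v$ per cell, and a *cost* $\phi_\pi\in[0,\infty]$. The variable $N_v$ represents the number of active coordinates in $I_v$. Put
$$\psi_{iv}^*(a)=\sup_{x\in I_v}\ \big(ax-\psi_i(x)\big).$$
Throughout, we omit pairs $(i,v)$ for which $I_v$ does not meet the domain of $\psi_i$.

Given a family of profiles, let $\mathcal D$ be the convex set of all $(\alpha,\theta,w,\tau)$ with $\theta\in[0,1]$ such that, for each profile of finite cost, some $p^\pi\ge0$ and $r^\pi\in\mathbb R^n$ satisfy
$$
\begin{aligned}
&r_i^\pi\ge\psi_{iv}^*(\alpha_i)-w_i-(A_\pi^\top p^\pi)_v\qquad\forall i,v,\\
&b_\pi^\top p^\pi+\max_{s\in\mathcal Z}s^\top r^\pi\le\tau+\theta\phi_\pi.
\end{aligned}\tag{4}
$$
Its *size* is the total number of variables and constraints. For a matroid, the greedy algorithm evaluates the maximum in (4).

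**Theorem 2.** *Under Assumption 1, there is a family of profiles for which $\mathcal D$ has size at most*
$$(2/\varepsilon)^{O(1/\varepsilon)}\ n^{O(1/\sqrt\varepsilon)}\ \log(2M/m),\tag{5}$$
*and the convex function*
$$f_\varepsilon(z)=\sup_{(\alpha,\theta,w,\tau)\in\mathcal D}\ h(\alpha,\theta)-w^\top z-\tau$$
*has the following properties.*

*(a) $f_\varepsilon=f$ on $\mathcal Z$. Hence Problem (1) is equivalent to*
$$\min_{z\in\mathcal Z}\ \sup_{(\alpha,\theta,w,\tau)\in\mathcal D}\ c^\top z+h(\alpha,\theta)-w^\top z-\tau.$$

*(b) $f_{\rm sep}\le f_\varepsilon\le F_\Omega$ on $\operatorname{conv}\mathcal Z$.*

*(c) If $\mathcal Z$ consists of the independent sets, or of the bases, of a matroid, then*
$$F_{\Omega_\varepsilon}\le f_\varepsilon\le F_\Omega\quad\text{on }\operatorname{conv}\mathcal Z.$$

*The cells and linear systems depend only on $n,\varepsilon,m,M$. Each cost is zero or the minimum of $\Phi$ over a polytope.*

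Part (c) covers $\{0,1\}^n$, cardinality constraints and partition constraints.

To prove the theorem, associate with each array $\mu=(\mu_{iv})$ the vectors $z(\mu)_i=\sum_v\mu_{iv}$ and $N(\mu)_v=\sum_i\mu_{iv}$. Let
$$P_\pi=\{\mu\ge0:\ z(\mu)\in\operatorname{conv}\mathcal Z,\ A_\pi N(\mu)\le b_\pi\}.$$
A vector $x$ is *compatible* with a binary $\mu$ if $x_i\in I_v$ whenever $\mu_{iv}=1$, and $x_i=0$ whenever $z(\mu)_i=0$. Section 3 establishes the following covering property.

**Proposition 3.** *There is a family of profiles, of the size and form stated in Theorem 2, with these properties.*

*(i) For each $(x,z)\in\mathcal L$, there are a profile $\pi$ with $\phi_\pi\le\Phi(x)$ and a binary $\mu\in P_\pi$ such that $z(\mu)=z$ and $x$ is compatible with $\mu$.*

*(ii) In the matroid case, each $\mu\in P_\pi$ is a convex combination of binary arrays $\mu'$ such that $z(\mu')\in\mathcal Z$ and $\Phi_\varepsilon(x)\le\phi_\pi$ for every $x$ compatible with $\mu'$.*

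*Proof of Theorem 2.* By linear programming duality, (4) is solvable if and only if
$$
\sum_{i,v}\mu_{iv}\big(\psi_{iv}^*(\alpha_i)-w_i\big)\le\tau+\theta\phi_\pi\qquad\forall\mu\in P_\pi.\tag{6}
$$
This includes the case $P_\pi=\emptyset$, because the dual is always feasible.

Take a point of $\mathcal D$ and a pair $(x,z)\in\mathcal L$ with $\Omega(x)<\infty$. Proposition 3(i) and (6) give
$$\alpha^\top x-\Psi(x)-w^\top z\le\tau+\theta\Phi(x).$$
The closed convex function $(1-\theta)\Phi(x)+\alpha^\top x-w^\top z-\tau$ is therefore at most $\Omega$ on $\mathcal L$, and so at most $\check\Omega$ everywhere. Adding $g$ and minimizing over $x$ shows $f_\varepsilon\le F_\Omega$.

For any $\alpha$, the choice $\theta=\tau=0$, $w_i=\psi_i^*(\alpha_i)$ satisfies (4) with $p^\pi=0$ and $r^\pi=0$. Hence $f_{\rm sep}\le f_\varepsilon$, which proves (b). On $\mathcal Z$ we have $F_\Omega\le f=f_{\rm sep}$, so (a) follows.

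For (c), let $(\alpha,w,\tau)$ be valid for $\Omega_\varepsilon$. Each array $\mu'$ in Proposition 3(ii) satisfies
$$
\sum_{i,v}\mu'_{iv}\big(\psi_{iv}^*(\alpha_i)-w_i\big)=\sup_{x\text{ compatible}}\big(\alpha^\top x-\Psi(x)\big)-w^\top z(\mu')\le\tau+\phi_\pi.
$$
Averaging gives (6) with $\theta=1$. Thus $(\alpha,1,w,\tau)\in\mathcal D$, and Lemma 1 yields $F_{\Omega_\varepsilon}\le f_\varepsilon$. ∎

### 2.4. Merits of the New Reformulation

As in [1], every dual-feasible point gives a cut that is affine in $z$. If $\Phi=0$, the perspective relaxation is ideal, so (b) shows that $f_\varepsilon=f_{\rm sep}$ and we recover (2). Writing a supremum in place of a maximum makes the strong duality assumption unnecessary; this is a routine consequence of (3).

For linear $g$, the perturbation is the only source of integrality gap. Write $\operatorname{OPT}(W)$ for the value of (1) with regularizer $W$.

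**Corollary 4.** *If $g(x)=-\beta^\top x$, then in the matroid case*
$$\operatorname{OPT}(\Omega_\varepsilon)\le\min_{z\in\operatorname{conv}\mathcal Z}\big(c^\top z+f_\varepsilon(z)\big)\le\operatorname{OPT}(\Omega).$$

*Proof.* For every real $\nu\le\operatorname{OPT}(\Omega_\varepsilon)$, the triple $(\beta,c,-\nu)$ is valid for $\Omega_\varepsilon$. Since $h(\beta,1)=0$, the claim follows from Lemma 1 and Theorem 2. ∎

> **Example 1, continued.** Let $\Phi$ be the indicator of $\|x\|_{(k)}\le1$, and let $\Psi$ be the big-$M$ penalty with $M=1$. If $\Omega_\varepsilon(x)<\infty$, then $\|x\|_{(k)}\le\rho:=(1+m)/(1-\varepsilon)$. When $\rho\le2$, the new bound is at least $-(\rho-2/k)$. The optimum is $-(1-2/k)$, and the earlier bound is at most $-(k-2)$.

## 3. An Efficient Construction of the Profiles

Set $H=\lceil200/\varepsilon\rceil$ and $\eta=1/H$. We describe a sorted vector by a few order statistics and by one approximate convex function between each consecutive pair. Both descriptions are linear in the counts $N$, and both withstand rounding.

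### 3.1. Describing Sorted Vectors

Let
$$\mathcal V=\{0\}\cup\{\pm(1+\eta)^{-l}:0\le l\le l_0\},$$
where $l_0$ is the least integer with $(1+\eta)^{-l_0}\le\eta/n$.

Let $1=j_1<\dots<j_K=n$ list the indices $j$ for which $j$ or $n+1-j$ is at most $H$ or is a power of two. For $k<K$, put
$$\ell_k=j_{k+1}-j_k,\qquad d_k=\min(j_k,\ n+1-j_{k+1}).$$
Every interval $(j,2j]$ contains a power of two, so $\ell_k\le d_k$. Call gap $k$ *long* if $\ell_k>1$. Long gaps have $d_k\ge H$, and there are $O(\log n)$ of them.

For $N\in\mathbb R^{\mathcal V}$ and $y\in\mathcal V^n$, define the step functions
$$
C_N(s)=\begin{cases}\sum_{v>s}N_v,&s\ge0,\\ n-\sum_{v\le s}N_v,&s<0,\end{cases}\qquad\quad C_y(s)=\#\{i:y_i>s\}.
$$
They coincide whenever $N_v=\#\{i:y_i=v\}$ for all $v\ne0$.

Bronshtein's theorem [13] provides a set $\mathcal N$ of $\exp(O(\eta^{-1/2}))$ functions such that every convex $1$-Lipschitz function $[0,1]\to[0,1]$ is uniformly within $\eta$ of a member of $\mathcal N$.

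A *shape* consists of:

- values $a_1\ge\dots\ge a_K$ in $\mathcal V$ with $\max(|a_1|,|a_K|)=1$;
- a function $\chi_k\in\mathcal N$ for each long gap with $\Delta_k:=a_k-a_{k+1}>0$.

Its linear system comprises $N\ge0$, $\sum_vN_v\le n$,
$$C_N(a_k)\le j_k-1,\qquad C_N(a_k^-)\ge j_k\qquad\forall k\in[K],\tag{7}$$
and, for each $\chi_k$ and each $v\in\mathcal V\cap[a_{k+1},a_k]$,
$$
\left|\int_v^{a_k}\big(C_N(s)-j_k\big)\,ds-\ell_k\Delta_k\,\chi_k\!\Big(\frac{v-a_{k+1}}{\Delta_k}\Big)\right|\le\eta\,\ell_k\Delta_k.\tag{8}
$$

With $C_y$ in place of $C_N$, condition (7) says exactly that $y_{[j_k]}=a_k$ for all $k$. In that case the integral in (8) equals
$$G_{k,y}(v)=\sum_{j_k<j<j_{k+1}}(y_{[j]}-v)_+.$$
After the normalization in (8), this function is convex, $1$-Lipschitz and takes values in $[0,1]$. Consequently, the counts of every $y\in\mathcal V^n$ with $\|y\|_\infty=1$ solve the system of some shape.

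We say that $y\in\mathcal V^n$ *conforms* to a shape if $\lfloor C_N\rfloor\le C_y\le\lceil C_N\rceil$ for some solution $N$. Discard shapes whose systems are infeasible. For each remaining shape, choose a solution $N$, and let its *representative* $u$ be the sorted vector with $C_u=\lfloor C_N\rfloor$. This vector exists because $C_N$ decreases from $n$ to $0$ with jumps only in $\mathcal V$.

**Lemma 5.** *If $y$ and $u$ conform to the same shape, then $\|y\|_\infty=1$ and*
$$|T_t(\pm y)-T_t(\pm u)|\le16\eta\|u\|_{(t)}\qquad\forall t\in[n].$$

*Proof.* The bounds in (7) are integers, so $y_{[j_k]}=u_{[j_k]}=a_k$. In particular $\|y\|_\infty=1$, and the sorted vectors can differ only inside long gaps with $\Delta_k>0$.

In such a gap, rounding $C_N$ changes the integral in (8) by at most $\Delta_k$. Since $\ell_k\le d_k$ and $1\le\eta d_k$,
$$|G_{k,y}(v)-G_{k,u}(v)|\le2(\eta\ell_k+1)\Delta_k\le4\eta d_k\Delta_k.$$
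The sum of the $r$ largest entries of $y$ inside the gap is
$$\min\{rv+G_{k,y}(v):\ v\in\mathcal V\cap[a_{k+1},a_k]\},$$
and likewise for $u$. Partial sums from the top of the gap therefore differ by at most $4\eta d_k\Delta_k$. By subtraction, partial sums from the bottom differ by at most twice this amount.

A gap that contributes to the $t$ largest entries, or to the $t$ smallest entries, has $d_k\le t$. Moreover, for $s\in(a_{k+1},a_k)$, at least $d_k$ entries satisfy $|u_i|>|s|$: the first $j_k$ if $s\ge0$, and the last $n+1-j_{k+1}$ otherwise. These intervals are disjoint, so
$$
\sum_{k:\,d_k\le t}d_k\Delta_k\le\int_{\mathbb R}\min\big(t,\#\{i:|u_i|>|s|\}\big)\,ds=2\|u\|_{(t)}.
$$
Multiplying by $8\eta$ completes the proof. ∎

### 3.2. Majorization and Rounding

The next lemma converts control of partial sums into control of $\Phi$.

**Lemma 6.** *Let $a,b,u\in\mathbb R^n$ and $\rho\ge0$. Suppose that $T_t(\pm a)\le T_t(\pm b)+\rho\|u\|_{(t)}$ for all $t$. Then some $b'\in\Pi(b)$ satisfies $\|a-b'\|_{(t)}\le2\rho\|u\|_{(t)}$ for all $t$.*

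*Proof.* Let $Q$ be the convex hull of the signed permutations of $2\rho u$. Given $\beta\in\mathbb R^n$, set $p(s)=\#\{i:\beta_i>s\}$ and $q(s)=\#\{i:\beta_i<-s\}$. Then
$$
\begin{aligned}
\beta^\top a&=\int_0^\infty\Big(\sum_{\beta_i>s}a_i-\sum_{\beta_i<-s}a_i\Big)ds\\
&\le\int_0^\infty\big(T_{p(s)}(b)+T_{q(s)}(-b)\big)ds+2\rho\int_0^\infty\|u\|_{(p(s)+q(s))}\,ds.
\end{aligned}
$$
By rearrangement, the two terms are the support functions of $\Pi(b)$ and $Q$ at $\beta$. Hence $a\in\Pi(b)+Q$. ∎

The rounding step is a standard consequence of the theory of matroid intersection.

**Lemma 7.** *In the matroid case, let $\mu\ge0$ have $z(\mu)\in\operatorname{conv}\mathcal Z$, and let $\mathcal F$ be a laminar family of sets of pairs $(i,v)$. Then $\mu$ is a convex combination of binary arrays $\mu'$ with $z(\mu')\in\mathcal Z$ and*
$$\lfloor\mu(F)\rfloor\le\mu'(F)\le\lceil\mu(F)\rceil\qquad\forall F\in\mathcal F.$$

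*Proof.* Replace each element $i$ by parallel copies $(i,v)$. Then $\mu$ lies in the independent set polytope of the resulting matroid. Add the ground set to $\mathcal F$, and intersect this polytope with the displayed bounds.

At any vertex, the tight rank constraints are spanned by those of a chain, by uncrossing. The incidence matrix of a union of two laminar families is totally unimodular [20, §41.4]. Every vertex is therefore integral. In the case of bases, the bound on the ground set forces every vertex to have full rank. ∎

### 3.3. Proof of Proposition 3

**The profiles.** Put $\kappa=m/(2n)$. There are two special profiles.

- The *small* profile has the single cell $[-\kappa,\kappa]$, no inequalities, and cost $\min\{\Phi(y):\|y\|_\infty\le\kappa\}$.
- The *large* profile has the cells $[-M,M]$ and its complement. It requires a count of at least one in the complement, and has cost zero.

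There is also one *regular* profile for each shape and each scale $\sigma=\kappa(1+\eta)^l\le M$, where $l=0,1,\dots$. It uses the linear system of the shape and the cells
$$
I_v=\sigma v\cdot[1,1+\eta)\quad(v\ne0),\qquad I_0=\sigma(1+\eta)^{-l_0}\cdot(-1,1).
$$
These cells partition $(-(1+\eta)\sigma,(1+\eta)\sigma)$. With $u$ the representative and $\bar u=\sigma u$, the cost is
$$
\phi_\pi=\min\big\{\Phi(y):\ \|y-\bar u\|_{(t)}\le40\eta\|\bar u\|_{(t)}\ \ \forall t\big\}.\tag{9}
$$

**Accuracy of the costs.** We claim that if $y$ conforms to the shape and $x_i\in I_{y_i}$ for all $i$, then
$$\Phi_\varepsilon(x)\le\phi_\pi\le\Phi(x).\tag{10}$$

We have $|x_i-\sigma y_i|\le\eta\sigma(|y_i|+1/n)$ and $\|y\|_\infty=1$. Hence $\|x-\sigma y\|_{(t)}\le2\eta\sigma\|y\|_{(t)}$. Lemmas 5 and 6 give $\|y\|_{(t)}\le(1+32\eta)\|u\|_{(t)}\le2\|u\|_{(t)}$. Using Lemma 5 again,
$$|T_t(\pm x)-T_t(\pm\bar u)|\le20\eta\|\bar u\|_{(t)}.$$

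Apply Lemma 6 with $a=\bar u$ and $b=x$. It yields a point $x'\in\Pi(x)$ that is feasible in (9). By convexity and permutation invariance, $\phi_\pi\le\Phi(x')\le\Phi(x)$. It also gives
$$\|x\|_{(t)}\ge\|x'\|_{(t)}\ge(1-40\eta)\|\bar u\|_{(t)}\ge\tfrac45\|\bar u\|_{(t)}.$$

Now apply Lemma 6 with $a=x$ and $b=\bar u$. It yields a convex combination $D$ of permutation matrices with $\|x-D\bar u\|_{(t)}\le40\eta\|\bar u\|_{(t)}$. If $y^\circ$ attains (9), then
$$\|x-Dy^\circ\|_{(t)}\le80\eta\|\bar u\|_{(t)}\le100\eta\|x\|_{(t)}\le\varepsilon\|x\|_{(t)}.$$
Thus $\Phi_\varepsilon(x)\le\Phi(Dy^\circ)\le\phi_\pi$, which proves (10).

**Property (i).** The special profiles cover the cases $\|x\|_\infty\le\kappa$ and $\|x\|_\infty>M$. Otherwise, choose the scale with $\sigma\le\|x\|_\infty<(1+\eta)\sigma$, and define $y$ by $x_i\in I_{y_i}$. Then $\|y\|_\infty=1$. Assign each active coordinate to its cell, and call the resulting array $\mu$. Inactive coordinates have $y_i=0$, so $C_{N(\mu)}=C_y$. Hence $N(\mu)$ solves the system of some shape, $y$ conforms to that shape, and (10) applies.

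**Property (ii).** For a regular profile, apply Lemma 7 to the sets
$$\{(i,v):v>s\}\quad(s\ge0),\qquad\{(i,v):v\le s\}\quad(s<0).$$
They form two disjoint chains, and hence a laminar family. For each resulting $\mu'$, set $y_i=v$ if $\mu'_{iv}=1$, and $y_i=0$ if $i$ is inactive. Then $y$ conforms to the shape, and (10) applies to every compatible $x$.

For the large profile, apply Lemma 7 to the set of pairs that use the outer cell. Every compatible $x$ then has $\|x\|_\infty>M$, so $\Phi_\varepsilon(x)=0$. For the small profile, any decomposition works, because two points of $[-\kappa,\kappa]^n$ are at $\ell_1$ distance at most $m$.

**Size.** We have $|\mathcal V|=O(H\log(nH))$ and $K=O(H+\log n)$. The number of sequences $(a_k)$ is at most
$$
\binom{|\mathcal V|+K}{K}\le H^K(1+1/H)^{|\mathcal V|+K}\le H^{O(H)}n^{O(\log H)}.
$$
The functions $\chi_k$ contribute a factor $\exp(O(\sqrt H\log n))=n^{O(\sqrt H)}$. There are $O(H\log(2nM/m))$ scales, and each profile contributes $O(n|\mathcal V|)$ variables and constraints to (4). The product is bounded by (5). ∎

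## 4. Tightness of the Guarantees

### 4.1. The Exponent and the Symmetry Assumption

For the unit ball $B$ of a norm, let
$$\operatorname{opt}(B)=\min\{c^\top z-\beta^\top x:\ (x,z)\in\mathcal L,\ x\in B\}.$$
A *$\rho$-bound* is a number in $[\operatorname{opt}(\rho B),\operatorname{opt}(B)]$.

Suppose that the norm is symmetric and that we are in the matroid case. Let $\Phi$ be the indicator of $B$, let $\Psi$ be the big-$M$ penalty with $M=\max_{x\in B}\|x\|_\infty$, and take $m=\varepsilon M$ with $\varepsilon<1$. By Ky Fan dominance, $\Omega_\varepsilon(x)<\infty$ implies $x\in\frac{1+\varepsilon}{1-\varepsilon}B$. The same theorem shows that (9) equals $\Phi((1-40\eta)\bar u)$.

After replacing $\varepsilon$ by $\varepsilon/3$, Corollary 4 therefore gives a $(1+\varepsilon)$-bound from $(2/\varepsilon)^{O(1/\varepsilon)}n^{O(1/\sqrt\varepsilon)}$ evaluations of the norm. The exponent cannot be improved, even with a stronger oracle. A *query* returns the value and a subgradient of either the norm or its dual at a chosen point.

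**Lemma 8.** *Let $B\supseteq B_0$ be a random norm ball that always satisfies $\operatorname{opt}(B)<\operatorname{opt}(\rho B_0)$. Suppose that the dual norms satisfy $\mathbb P(\|\alpha\|_B^*>\|\alpha\|_{B_0}^*)\le\delta$ for every $\alpha$. Then any randomized algorithm that returns a $\rho$-bound with probability at least $2/3$ on each of these balls, including $B_0$, needs at least $1/(3\delta)$ queries.*

**Theorem 9.** *Consider randomized algorithms with success probability at least $2/3$.*

*(a) Let $\varepsilon\le10^{-5}$ and $n\ge1/\varepsilon$. Computing a $(1+\varepsilon)$-bound for symmetric norms requires at least $\frac13n^{1/(6000\sqrt\varepsilon)}$ queries, even for $\mathcal Z=\{0,1\}^n$.*

*(b) Let $n$ be a square, let $\lambda>0$ and let $1\le\rho<\sqrt n/(2+\lambda)$. Computing a $\rho$-bound for sign-invariant norms requires at least $\frac13\exp(\lambda)$ queries, even under a cardinality constraint.*

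The proofs are in Appendix A.1.

### 4.2. The Integrality Gap Under Bounded Duals

We return to big-$M$ and ridge regularization. Let $\mathcal R$ be the set of fractional coordinates of a relaxed solution. For dual variables bounded by $L$, the rounding theorem of [1, §3.2] gives the gap bound $\psi^*(L)|\mathcal R|\sqrt{2\ln|\mathcal R|}$. The logarithm can be removed and the constants made exact.

**Theorem 10.** *Let $\Psi$ be the big-$M$ or ridge penalty. Suppose that, at each point of $\mathcal Z$, the supremum defining $f_{\rm sep}$ has a maximizer with $\|\alpha\|_\infty\le L$. Let $Z$ be any random element of $\mathcal Z$ with mean $z$, and let $\mathcal R$ index the fractional coordinates of $z$. Then*
$$
0\le\mathbb Ef(Z)-f_\varepsilon(z)\le\mathbb Ef(Z)-f_{\rm sep}(z)\le
\begin{cases}\frac14ML|\mathcal R|&\text{for big-}M,\\[2pt] \frac{3-2\sqrt2}{2}\gamma L^2|\mathcal R|&\text{for ridge.}\end{cases}
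$$
*For every $n$, both constants are attained by the integrality gap of an instance with $\mathcal Z=\{0,1\}^n$ and $\Phi=0$.*

Every $z\in\operatorname{conv}\mathcal Z$ admits such a rounding, so the theorem bounds the integrality gap over $\operatorname{conv}\mathcal Z$. The proof is in Appendix A.2.

## 5. Conclusion

The saddle-point reformulation of [1] extends from separable to permutation-invariant regularizers. It remains exact, and under matroid constraints its relaxation is ideal up to an $\varepsilon$-perturbation. For symmetric norms, the oracle complexity of this accuracy is $n^{\Theta(1/\sqrt\varepsilon)}$ for each small fixed $\varepsilon$. The constants in the construction are large, and we make no claim about practical performance. Generating profiles on demand within an outer-approximation scheme is a natural next step.

## Appendix A. Omitted Proofs

### A.1. Proofs of Lemma 8 and Theorem 9: Oracle Lower Bounds

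*Proof of Lemma 8.* Fix an oracle for $B_0$, and let the oracle for $B$ copy its answer whenever that answer is correct. Associate a vector $\alpha$ with each query: the query point for a dual query, and the returned subgradient for a primal query at $x$.

If $\|\alpha\|_B^*=\|\alpha\|_{B_0}^*$, the answer is also correct for $B$. In the dual case, this holds because $B_0\subseteq B$. In the primal case, it holds because
$$\|x\|_{B_0}=\alpha^\top x\le\|x\|_B\le\|x\|_{B_0}.$$
With $Q$ queries, the two runs therefore coincide with probability at least $1-Q\delta$. No number is a $\rho$-bound for both balls, so $2/3-Q\delta\le1/3$. ∎

*Proof of Theorem 9(a).* Set
$$q=\Big\lfloor\frac1{115\sqrt\varepsilon}\Big\rfloor,\qquad\Lambda=\Big\lfloor\log_4\frac n{4q}\Big\rfloor,\qquad d=\Lambda q.$$
The hypotheses give $q\ge1/(230\sqrt\varepsilon)$ and $\Lambda\ge\log_4\sqrt n$. Hence $\exp(d/8)\ge n^{1/(6000\sqrt\varepsilon)}$.

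**A family of sorted vectors.** Let $(\omega_b)_{b\ge1}$ repeat the pattern $+1,-1,-1,+1$. For $s=(s_{a,l})\in[-1,1]^d$, build $u^s$ from runs indexed lexicographically by $a=0,\dots,\Lambda-1$ and $b=1,\dots,4q$. Run $(a,b)$ has $4^a$ entries, each equal to
$$2^{-a}\Big(2-\frac b{4q}+\frac{\omega_b\,s_{a,\lceil b/4\rceil}}{16q}\Big).$$
The runs occupy $p\le n/3$ positions, and the remaining entries are zero.

The vector $u^s$ is nonnegative and affine in $s$. It is also sorted. Within a scale, the step $1/(4q)$ exceeds twice the perturbation. The last run of scale $a$ is at least $2^{-a}(1-\frac1{16q})$, while the next run is at most $2^{-a}(1-\frac3{32q})$.

The pattern $(1,-1,-1,1)$ is orthogonal to every arithmetic progression. Therefore
$$\|u^s\|_2^2=\|u^0\|_2^2+\frac{\|s\|_2^2}{64q^2},\qquad\|u^0\|_2^2\le16d.$$

**The hidden point.** Let $S_0=\{s\in[-1,1]^d:\|s\|_2^2\le3d/4\}$. Greedy selection and Hoeffding's inequality give a code in $\{\pm1\}^d$ with at least $\exp(d/8)$ words and pairwise Hamming distances at least $d/4$. The midpoint of any two distinct words lies in $S_0$.

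Let $B_0$ be the convex hull of all signed permutations of the vectors $u^s$ with $s\in S_0$. For a word $v$, define $B_v$ in the same way from $S_0\cup\{v\}$. These are symmetric norm balls. Their dual norms at $\alpha$ are the maxima of the affine function
$$s\mapsto\sum_j|\alpha|_{[j]}u_j^s$$
over $S_0$ and $S_0\cup\{v\}$, respectively. By the midpoint property, at most one word can exceed the maximum over $S_0$. For a uniformly random word, the probability condition of Lemma 8 thus holds with $\delta=\exp(-d/8)$.

**The objective.** For each position $j\le p$, the entry $u_j^s$ takes two values on $\{\pm1\}^d$. Use these values as the coefficients $\beta_i$ of two variables. Set the remaining coefficients to zero, and put $c_i=\beta_i^2/2$. Then
$$c^\top z-\beta^\top x\ge-\tfrac12\|x\|_2^2\quad\text{on }\mathcal L,$$
with equality if $x_i=\beta_iz_i$ for all $i$.

Let $R=\|u^0\|_2^2+3d/(256q^2)$, so that $R\le17d$. Every point of $B_0$ has squared Euclidean norm at most $R$. Hence
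$$\operatorname{opt}((1+\varepsilon)B_0)\ge-\tfrac12(1+\varepsilon)^2R\ge-\tfrac12(R+51\varepsilon d).$$
For $B_v$, activate at each position the variable whose coefficient is $u_j^v$. The resulting $x$ is a permutation of $u^v$, so
$$\operatorname{opt}(B_v)\le-\tfrac12\Big(R+\frac d{256q^2}\Big).$$
Since $1/(256q^2)\ge115^2\varepsilon/256>51\varepsilon$, Lemma 8 applies. ∎

*Proof of Theorem 9(b).* Let $n=k^2$, $c=0$, $\beta=e$ and $\mathcal Z=\{z\in\{0,1\}^n:e^\top z\le k\}$. Split $[n]$ into $k$ groups of size $k$, and form a set $T$ by choosing one element from each group, uniformly and independently. With $B_\infty$ and $B_1$ the $\ell_\infty$ and $\ell_1$ unit balls, put
$$B_0=\tfrac2kB_\infty+\lambda B_1,\qquad B_T=\operatorname{conv}\big(B_0\cup\{x\in B_\infty:\operatorname{supp}x\subseteq T\}\big).$$
Then $\operatorname{opt}(B_T)\le-k<-\rho(2+\lambda)\le\operatorname{opt}(\rho B_0)$.

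Normalize $\|\alpha\|_\infty=1$. The inequality $\exp(t)\le1+2t$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\sum_{i\in T}|\alpha_i|\Big)\le\exp(2\|\alpha\|_1/k).$$
By Markov's inequality, $\sum_{i\in T}|\alpha_i|$ exceeds $2\|\alpha\|_1/k+\lambda=\|\alpha\|_{B_0}^*$ with probability at most $\exp(-\lambda)$. Lemma 8 completes the proof. ∎

### A.2. Proof of Theorem 10: The Exact Rounding Gap

The first two inequalities follow from Theorem 2 and the convexity of $f_\varepsilon$.

Let $\alpha(Z)$ be a bounded maximizer at $Z$, and set $\bar\alpha=\mathbb E\alpha(Z)$. Let $a_i$ and $b_i$ be the conditional means of $\alpha_i(Z)$ given $Z_i=1$ and $Z_i=0$, taken to be zero on null events. Then $\bar\alpha_i=z_ia_i+(1-z_i)b_i$ and $|b_i|\le L$.

Use $\bar\alpha$ in the supremum defining $f_{\rm sep}(z)$. Concavity of $h(\cdot,0)$ and convexity of $\psi^*$ yield
$$\mathbb Ef(Z)-f_{\rm sep}(z)\le\sum_iz_i\big(\psi^*(\bar\alpha_i)-\psi^*(a_i)\big).$$

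For big-$M$, we have $\psi^*(a)=M|a|$. The $i$th term is at most $MLz_i(1-z_i)\le ML/4$.

For ridge, we have $\psi^*(a)=\gamma a^2/2$. Cauchy–Schwarz with the weights $z_i^2$ and $1-z_i^2$ gives
$$\bar\alpha_i^2\le a_i^2+\frac{1-z_i}{1+z_i}\,b_i^2.$$
The $i$th term is therefore at most $\frac{\gamma L^2}2\cdot\frac{z_i(1-z_i)}{1+z_i}$. The last fraction has maximum $3-2\sqrt2$, attained at $z_i=\sqrt2-1$. In both cases the bound vanishes for $i\notin\mathcal R$.

For tightness, take $g(x)=L\sum_i|x_i-\xi|$. The function $h(\cdot,0)$ is continuous on its domain $\|\alpha\|_\infty\le L$, so the hypothesis holds. Moreover, $f_{\rm sep}(z)=\sum_i\varphi(z_i)$ for a scalar function $\varphi$. Set $c_i=\varphi(0)-\varphi(1)$, so that all binary points have the same objective value. Evaluating the relaxation at $\zeta e$ shows that the gap is at least
$$n\big[(1-\zeta)\varphi(0)+\zeta\varphi(1)-\varphi(\zeta)\big].$$

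For big-$M$, choose $\zeta=1/2$ and $\xi=M/2$. Then $\varphi(0)=ML/2$ and $\varphi(\zeta)=\varphi(1)=0$, so the bracket equals $ML/4$.

For ridge, choose $\zeta=\sqrt2-1$ and $\xi=\gamma L\zeta/(1+\zeta)$. Then
$$\varphi(0)=L\xi,\qquad\varphi(1)=\frac{\xi^2}{2\gamma},\qquad\varphi(\zeta)=\frac{\xi^2}{2\gamma\zeta},$$
and the bracket equals $\frac{3-2\sqrt2}2\gamma L^2$. Since $|\mathcal R|\le n$, both upper bounds are attained. ∎
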